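# Optimal Selection under Monotone Likelihood Ratios: Distribution-Free Robustness and Learning of Bayesian Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

One of $N$ sequentially observed offers has to be accepted, with or without recall, under discounting and observation costs. The offers are i.i.d. given an unknown real parameter. We assume only that their densities have monotone likelihood ratios and that the value of an offer is an increasing function with range in $[0,1]$. We prove that priors at Kolmogorov distance $\varepsilon$ have Bayes values within $K\varepsilon\log^3(1/\varepsilon)$, and that a single rule is this close to optimal on a whole $\varepsilon$-neighbourhood of priors. The constant $K$ is absolute. If neither the prior nor the family of distributions is known, then $\varepsilon^{-K}\log(2N)$ complete records of earlier searches suffice to come within $\varepsilon$ of the Bayes value. In the worst case, order $\log N$ records are necessary. Both upper bounds fail for families that are merely stochastically increasing.

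**Keywords:** Optimal Selection, Bayesian Robustness, Total Positivity, Kolmogorov Metric, Hellinger Distance, Empirical Bayes, Sample Complexity.

## 1 Introduction

A seller or job seeker who does not know the market uses each offer twice: as a possible reward, and as evidence about the offers to come. Bayesian dynamic programming balances these two uses, but it needs an exact prior and an exact likelihood. In practice neither is available, so one would like to know how much of this input matters.

We study this question for the classical selection problem. Offers $X_1,\dots,X_N$ arrive one at a time and are i.i.d. given a parameter $\theta$ with prior $\mu$. Observations are costly and rewards are discounted. On stopping, the decision maker receives the value of the last offer or, if recall is allowed, of the best one so far.

Particular families of distributions were treated by Sakaguchi (1961), DeGroot (1968), Stewart (1978) and Tamaki (1983). Our starting point is Müller (1996), who investigated the dependence of the solution on the prior. His results are of two kinds. Monotonicity holds in general under total positivity, by the theory of Lovejoy (1987) and Rieder (1991). Continuity is proved family by family, for normal and gamma offers with conjugate priors. Without discounting, most of his constants grow with the horizon, exponentially so for gamma offers.

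We show that total positivity alone also yields continuity. Suppose that $\theta$ is real, that the densities have monotone likelihood ratios, and that the values of the offers lie in $[0,1]$. Then the following holds, with or without recall.

1. Changing the prior by $\varepsilon$ in the Kolmogorov metric changes the Bayes value by at most $K\varepsilon\log^3(1/\varepsilon)$, and one rule is nearly optimal for all such changes (Theorem 4.2). The constant does not depend on the family, the priors, the horizon, the cost or the discount factor. Thus $k$ quantiles of the prior determine a rule with loss $O(k^{-1}\log^3k)$.
2. The model need not be specified at all. From $\varepsilon^{-K}\log(2N)$ earlier offer sequences one can find a rule whose expected reward is within $\varepsilon$ of the Bayes value, knowing neither the prior nor the family (Theorem 4.3). The order $\log N$ cannot be improved (Theorem 5.1).

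At least one logarithmic factor is needed in the first result; we do not determine the exact power. The second result concerns the amount of data, and we make no claim about computing time.

The general robustness bounds known to us are of a different nature. Kara and Yüksel (2019) use total variation, or weaker metrics together with continuity of the observation channel. Simchowitz et al. (2021) use total variation, with a factor quadratic in the horizon. Total variation cannot compare a continuous prior with its quantiles, and our likelihoods need not be continuous in $\theta$.

For learning, Jin et al. (2024) obtain a horizon-free sample size when the offers are independent. For arbitrarily correlated offers they show that order $N$ records are needed even to compete with predetermined thresholds. Chawla et al. (2020) study search with arbitrary correlations and restrict the benchmark to partially adaptive strategies. Our benchmark is the fully adaptive Bayes rule. Computing that rule approximately in a *given* model is a separate problem, treated by AmaniHamedani et al. (2026).

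The first result rests on an approximate complete class theorem, in the spirit of Karlin and Rubin (1956): every rule can be modified so that a function of small variation lies, up to $\varepsilon$, between the old and the new reward function. We also use the construction of estimators from tests (Le Cam 1973, Birgé 1983) and geometric partitions for monotone functions (Birgé 1987). That overestimating the offers is the dangerous error in stopping problems was emphasized by Russo, Zeevi and Zhang (2021). The second result is of empirical Bayes type in the sense of Robbins (1956).

Section 2 describes the model. Section 3 relates total positivity to probability metrics. The main results are proved in Section 4, and Section 5 shows how far they are from being improvable.

## 2 The Bayesian Selection Model.

Throughout, "increasing" means non-decreasing, and $K$ denotes absolute constants that may change from line to line. The model has the following ingredients.

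(i) The **parameter space** is a Borel set $\Theta\subset\mathbb R$. Under $P_\theta$ the offers $X_1,X_2,\dots$ are i.i.d. with law $Q_\theta$ on $\mathbb R$.

(ii) The laws $Q_\theta$ have jointly measurable densities $q_\theta$ with respect to a $\sigma$-finite measure $\nu$. These are **totally positive** ($\mathrm{TP}_2$), that is, they have monotone likelihood ratios:
$$q_\theta(z)\,q_{\theta'}(z')\ \ge\ q_\theta(z')\,q_{\theta'}(z)\qquad\text{for all }\theta\le\theta',\ z\le z'.$$
In particular, $Q_\theta$ is stochastically increasing in $\theta$.

(iii) The **value** of the $n$th offer is $Y_n=f(X_n)$, where $f:\mathbb R\to[0,1]$ is increasing. We write $G_\theta(y)=P_\theta(Y_1>y)$.

(iv) The **state** is $S_n=T(S_{n-1},Y_n)$, with $S_0=0$. Here $T(s,y)=y$ without recall, and $T(s,y)=\max\{s,y\}$ with recall.

(v) For a cost $c\ge0$ and a discount factor $\beta\in(0,1]$, the **reward** for stopping at time $n$ is
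$$Z_n=\beta^nS_n-c\,\sigma_n,\qquad \sigma_n=1+\beta+\dots+\beta^{n-1}.$$

A **rule** is a stopping time $1\le\tau\le N$, which may use an independent random device. We put
$$V_\tau(\theta)=E_\theta Z_\tau,\qquad V_\tau(\mu)=\int V_\tau\,d\mu,\qquad V(\mu)=\max_\tau V_\tau(\mu).$$

**Example 2.1.** Condition (ii) holds for the normal family with unknown mean and for the binomial and Poisson families. It holds for the gamma family parametrized by its scale rather than its rate. It also holds for non-regular families, such as the uniform laws on $[0,\theta]$ or on $[\theta,\theta+1]$. □

For a known parameter the value iteration is
$$W_N(\theta,s)=s,\qquad W_n(\theta,s)=\max\{s,\ -c+\beta E_\theta W_{n+1}(\theta,T(s,Y_1))\}.$$
It depends on $\theta$ only through $G_\theta$, and we use the same notation for any law on $[0,1]$. By induction, $W_n$ has values in $[0,1]$ and is increasing in $G_\theta$. As a function of $s$ it is increasing, convex and 1-Lipschitz. The **$\theta$-rule** stops as soon as $W_n(\theta,S_n)=S_n$. We set
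$$R_n(\theta)=\beta^nW_n(\theta,S_n)-c\,\sigma_n\ \ge\ Z_n.$$

**Lemma 2.1** *Let $G_a\le G_b$.*

*a) Under $P_b$, given the history up to time $n$, no continuation earns more than $R_n(b)$ in expectation, and continuing with the $a$-rule earns at least $R_n(a)$.*

*b) For all $n$ and $s$,*
$$W_n(b,s)-W_n(a,s)\le\int_0^1\big(G_b(y)-G_a(y)\big)\min\{N,1/G_b(y)\}\,dy .$$

**Proof.** a) Under $P_b$, the process $R_n(b)$ is a supermartingale, and $R_n(a)$ is a submartingale until the $a$-rule stops.

b) Couple the two sequences of values by independent uniform variables $U_i$, so that $Y_i^\theta>y$ iff $U_i<G_\theta(y)$. Stop both sequences when the $b$-rule stops. If $S^a\le S^b$ are the final states, the difference in question is at most $\int_0^1P(S^a\le y<S^b)\,dy$.

A union bound shows that the integrand is at most $N(G_b(y)-G_a(y))$. It is also at most $1-G_a(y)/G_b(y)$. With recall, this is because the first $U_i$ below $G_b(y)$ must be at least $G_a(y)$. Without recall, it is because the accepted $U_i$, given the time of acceptance, is uniform on an interval $(0,t)$. □

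If $c\ge1$, then $\tau=1$ is best on every path, and the results of Section 4 are trivial. We therefore assume $c<1$. The next lemma removes very early and very late stopping.

**Lemma 2.2** *Let $0<\varepsilon\le1/2$ and $\kappa=c+1-\beta$. Put $N'=\min\{N,\lfloor1/(\kappa\varepsilon)\rfloor\}$, with $N'=N$ if $\kappa=0$, and put $n_0=\lceil\varepsilon^2N'\rceil$. For every rule $\tau$ there is a rule $\tau'$ with $n_0\le\tau'\le N'$ and $V_{\tau'}\ge V_\tau-4\varepsilon$ on $\Theta$.*

**Proof.** On $\{\tau>N'\}$ we have $Z_\tau-Z_{N'}\le\beta^{N'}$ and
$$1-Z_\tau\ \ge\ \kappa\sigma_\tau\ \ge\ \kappa(N'+1)\beta^{N'}\ \ge\ \beta^{N'}/\varepsilon .$$
Hence $1-Z_{\min\{\tau,N'\}}\le(1+\varepsilon)(1-Z_\tau)$. Use $\min\{\tau,N'\}$ with probability $1-\varepsilon$, and otherwise stop at time 1. Since $1-Z_1\le2$, this loses at most $2\varepsilon$. So we may assume $\tau\le N'$.

Now store the first $r=n_0-1$ offers. Form a virtual sequence of length $N'$ by placing them at a uniformly chosen set of $r$ positions, and filling the other positions with $X_{r+1},X_{r+2},\dots$ Run $\tau$ on this sequence and stop when it does, but not before real time $n_0$.

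The virtual sequence is i.i.d. and independent of the chosen set. So $\tau$ selects a stored offer with probability $r/N'\le\varepsilon^2$. In all other cases the selected value is available to us. The delay is at most $r$, which costs at most $\kappa r\le\varepsilon$. □

In the **reduced problem** we write $N$ for $N'$ and consider only rules with $\tau\ge n_0=\lceil\varepsilon^2N\rceil$. There all $Z_n$ and $R_n(\theta)$ lie in $[-1/\varepsilon,1]$.

## 3 Total Positivity and Probability Metrics.

The **Kolmogorov distance** $d_K(\mu,\mu')$ is the supremum distance between the distribution functions. Write $\mathrm{Var}(g)$ for the total variation of a function $g$ on $\Theta$. Decomposing $g$ into monotone parts gives
$$\Big|\int g\,d\mu-\int g\,d\mu'\Big|\ \le\ \mathrm{Var}(g)\,d_K(\mu,\mu').\tag{3.1}$$
For an interval $I$ of $\Theta$ we use the submultiplicative norm $\|g\|_I=\sup_I|g|+\mathrm{Var}(g|_I)$.

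For laws $P,Q$ with densities $p,q$, the **Hellinger** and **Bhattacharyya** distances are given by
$$H^2(P,Q)=\int(\sqrt p-\sqrt q)^2d\nu,\qquad B(P,Q)=-\log\int\sqrt{pq}\,d\nu .$$
Recall that $H^2$ is convex, that it decreases under measurable maps, and that $H^2\le2B$. The total variation distance of product measures satisfies $d_{TV}(P^n,Q^n)\le\sqrt n\,H(P,Q)$. We abbreviate $H(Q_a,Q_b)$ and $B(Q_a,Q_b)$ to $H(a,b)$ and $B(a,b)$.

**Lemma 3.1** *a) If $a\le t\le b$, then $B(a,b)\ge B(a,t)+B(t,b)$.*

*b) For $a<b$ there is a test of $\theta\le a$ against $\theta\ge b$, based on $n$ offers, whose error probabilities are all at most $e^{-nB(a,b)}$.*

**Proof.** a) The kernel $\sqrt{q_\theta(z)}$ is $\mathrm{TP}_2$. By the basic composition formula (Karlin 1968), so is $e^{-B(\theta,\theta')}=\int\sqrt{q_\theta q_{\theta'}}\,d\nu$. Take the minor with rows $a,t$ and columns $t,b$.

b) Extend $q_b/q_a$ to an increasing function $\ell:\mathbb R\to[0,\infty]$. Decide for $\theta\ge b$ if $\prod_{i\le n}\ell(X_i)\ge1$, where $0\cdot\infty=0$. Markov's inequality for the powers $\pm1/2$ of this product gives the bound at $a$ and at $b$. The event is increasing in the offers, so the bound extends to the other parameters. □

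The following lemma replaces smoothness assumptions on the likelihood. Put $\gamma=10^{-5}$.

**Lemma 3.2** *Let $a\le b$ with $B(a,b)\le\gamma/m$, and let $\bar Q=(Q_a+Q_b)/2$. If $F$ is a bounded function of $X_1,\dots,X_{2m}$ and of the random device, then*
$$\|\theta\mapsto E_\theta F\|_{[a,b]}\ \le\ 3\,(E_{\bar Q}F^2)^{1/2},$$
*where $E_{\bar Q}$ refers to i.i.d. offers with law $\bar Q$.*

**Proof.** (i) Write $H=H(a,b)\le1/4$, and let $z_0$ be a median of $Q_a$. Fix $z$. Put $w_\theta=Q_\theta(-\infty,z_0]$ if $z\ge z_0$, and $w_\theta=Q_\theta[z_0,\infty)$ otherwise. On $[a,b]$, the function $w_\theta$ is monotone, lies in $[1/4,1]$, and changes by at most $H$.

Integrating the $\mathrm{TP}_2$ inequality shows that $q_\theta(z)/w_\theta$ is also monotone in $\theta$. Thus $q_\theta(z)$ is a product of two monotone functions, $q_\theta\le8\bar q$, and its variation over $[a,b]$ is at most
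$$4|q_b(z)-q_a(z)|+40H\bar q(z).\tag{3.2}$$

(ii) Let $a=\theta_0<\dots<\theta_r=b$. Put $d_0=q_a/\bar q-1$ and $d_l=(q_{\theta_l}-q_{\theta_{l-1}})/\bar q$. Since $\int(q_b-q_a)^2/\bar q\,d\nu\le4H^2$, (3.2) shows that $\sum_l|d_l|$ has norm at most $50H$ in $L^2(\bar Q)$. Hence
$$\sum_{l,l'}|\langle d_l,d_{l'}\rangle|\le2500H^2\le\frac1{20m}.$$
Let $p_i$ be the density of $Q_{\theta_i}^{2m}$ with respect to $\bar Q^{2m}$, and let $p_{-1}=0$. The $d_l$ have mean zero, so
$$\langle p_i,p_j\rangle=\Big(1+\sum_{l,l'}\langle d_l,d_{l'}\rangle\,1\{i\ge l,\ j\ge l'\}\Big)^{2m}.$$
A product of indicators $1\{i\ge l,\,j\ge l'\}$ is again such an indicator. Expanding the power therefore gives a combination of these indicators whose absolute coefficients sum to at most $(1+\frac1{20m})^{2m}<2$. These coefficients are the mixed differences $\langle p_l-p_{l-1},\,p_{l'}-p_{l'-1}\rangle$.

It follows that $\|\sum_l\pm(p_l-p_{l-1})\|_2\le\sqrt2$ for every choice of signs. By the Cauchy–Schwarz inequality,
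$$|E_aF|+\sum_{l\ge1}|E_{\theta_l}F-E_{\theta_{l-1}}F|\le\sqrt2\,(E_{\bar Q}F^2)^{1/2},$$
which implies the assertion. □

**Lemma 3.3** *Let $\Theta$ be finite, $m\in\mathbb N$ and $\lambda\ge1$. There are a partition of $\Theta$ into intervals $I_1<I_2<\cdots$, called windows, intervals $J_k=[\alpha_k,\omega_k]\supset I_k$, and a random interval $[a,b]$ determined by $X_1,\dots,X_m$, such that:*

*a) $B(\min I_k,\max I_k)\le\gamma/m$ and $H^2(\alpha_k,\omega_k)\le9\lambda/m$;*

*b) $\omega_k$ is increasing in $k$, and each $\theta$ lies in at most $K\lambda$ of the $J_k$;*

*c) $P_\theta(\theta\in[a,b]\subset J_k)\ge1-Ke^{-\lambda/2}$ for all $\theta\in I_k$.*

**Proof.** Form the windows from left to right, each as long as the first condition in a) permits. For $k<l$ put $D_{kl}=mB(\max I_k,\min I_l)$. By Lemma 3.1 a), $D_{kl}$ increases as the windows move apart, and $D_{kl}\ge\gamma(l-k-1)$.

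Call the two windows *far* if $D_{kl}>\lambda$. Let $J_k$ be the union of $I_k$ and all windows not far from it. This gives b). The triangle inequality gives
$$H(\alpha_k,\omega_k)\le3\sqrt{2\gamma/m}+2\sqrt{2\lambda/m}\le3\sqrt{\lambda/m}.$$

Perform the test of Lemma 3.1 b) for every far pair. Let $[a,b]$ be the smallest interval containing all windows that win all their tests, or $\Theta$ if there is none. If $I_k$ wins all its tests, then $I_k\subset[a,b]\subset J_k$. For $\theta\in I_k$ this fails with probability at most $e^{-\lambda/2}\sum_{l\ne k}e^{-\gamma(|l-k|-1)/2}$. □

The last lemma is needed only for Theorem 4.3. A **cut** is an open or closed upper half-line; we also allow $\emptyset$ and $\mathbb R$. Finitely many cuts divide $\mathbb R$ into intervals, called **cells**. The **$\delta$-cuts** of a sample are $[x,\infty)$ and $(x,\infty)$, where $x$ runs through the order statistics whose rank from the top or from the bottom has the form $\lceil(1+\delta)^i\rceil$, $i\ge0$. For $\delta\le1$, a sample of size $N$ has at most $K\delta^{-1}\log(2N)$ of them.

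**Lemma 3.4** *Let $Q_1,\dots,Q_k$ be members of the family, in increasing order, with $H^2(Q_l,Q_{l'})\le\Lambda/N$ for some $\Lambda\ge1$. Let $\bar Q$ be their average. Take a sample of size $N$ from one of them, say $Q$, and let $1/\delta\ge4$ be an integer. Then there are at most $3k^2\delta^{-3}$ non-random cuts, and a function $\Xi$ of the sample with*
$$E\,\Xi\le Kk^5\Lambda\delta/N,$$
*such that the following holds. For any finite set of cuts containing these cuts and the $\delta$-cuts, let $\tilde Q_l$ have the cell probabilities of $Q_l$ and be proportional to $\bar Q$ within each cell. Then $\max_lH^2(Q_l,\tilde Q_l)\le\Xi$.*

**Proof.** (i) For an upper or lower half-line $U$, remove from $U$ all cells of the $\delta$-cuts that it contains. Let $\mathrm{gap}(U)$ be the $Q$-mass of what remains.

Suppose $n\ge1$ sample points lie in $U$. Some selected rank $r$ satisfies $n/(1+\delta)\le r\le n$, so the conditional mean of $\mathrm{gap}(U)$ is at most
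$$Q(U)\,\frac{n-r+1}{n+1}\le Q(U)\Big(\delta+\frac1{n+1}\Big).$$
The last bound also holds for $n=0$. Since $n$ is binomial,
$$E\,\mathrm{gap}(U)\le\delta\,Q(U)+1/N.\tag{3.3}$$

(ii) Put $\phi_l=\sum_{i\ge l}(q_i/\bar q-1)$, so that $q_l/\bar q=1+\phi_l-\phi_{l+1}$. By total positivity, $\phi_l$ extends to an increasing function $\mathbb R\to[-k,k]$. From $q_i\le k\bar q$ we obtain $\int(q_i/\bar q-1)^2d\bar Q\le4kH^2(Q_i,\bar Q)$. Hence
$$\int\phi_l^2\,d\bar Q\le4k^3\Lambda/N .$$

As non-random cuts take the sets $\{\phi_l\ge i\delta^3\}$ with $|i|\le k\delta^{-3}$. Let $\tilde\phi_l$ be the cell average of $\phi_l$ under $\bar Q$. Then $\tilde Q_l$ has $\bar Q$-density $1+\tilde\phi_l-\tilde\phi_{l+1}$.

The set $\Omega=\{-\delta\le\phi_l<\delta\text{ for all }l\}$ is a union of cells, and $\bar Q(\Omega^c)\le4k^4\Lambda/(\delta^2N)$. The densities of $Q_l$ and $\tilde Q_l$ differ by at most $2\delta^3$. So $\Omega^c$ contributes at most $8k^4\Lambda\delta/N$ to $H^2(Q_l,\tilde Q_l)$.

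On $\Omega$ all these densities lie in $[1/2,3/2]$. Thus $\Omega$ contributes at most $\sum_i\int_\Omega(\phi_i-\tilde\phi_i)^2d\bar Q$. Each $\phi=\phi_i$ has constant sign on each cell. If $\phi_*$ denotes the infimum of $|\phi|$ over the cell, then
$$\int_\Omega(\phi-\tilde\phi)^2d\bar Q\ \le\ 2\int_\Omega(\phi^2-\phi_*^2)\,dQ\ \le\ 4\int_0^\delta s\,\big(\mathrm{gap}\{\phi>s\}+\mathrm{gap}\{\phi<-s\}\big)\,ds .$$
By (3.3) and $Q\le k\bar Q$, the right side has mean at most $(8k^4\Lambda\delta+4\delta^2)/N$. Let $\Xi$ be the sum of these $k$ right sides and the bound for $\Omega^c$. □

## 4 Continuity and Learning Results.

All results of this section hold under assumptions (i)–(v), with or without recall.

### A. An imprecise prior.

**Theorem 4.1** *For every rule $\tau$ and every $0<\varepsilon\le1/2$ there are a rule $\tau^*$ and a function $g$ on $\Theta$ such that*
$$V_\tau-\varepsilon\ \le\ g\ \le\ V_{\tau^*}\qquad\text{and}\qquad\mathrm{Var}(g)\le K\log^3(1/\varepsilon).$$

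**Proof.** It suffices to treat finite $\Theta$. To see this, take $\nu$ to be a probability measure and identify a rule with its conditional stopping probabilities. The rules then form a weak* compact subset of $L^\infty(\nu^N)^N$, on which each $V_\tau(\theta)$ is continuous (cf. Baxter and Chacon 1977). Let $g$ range over the compact product $\prod_\theta[V_\tau(\theta)-\varepsilon,1]$. The pairs $(\tau^*,g)$ that satisfy the assertion on a given finite subset of $\Theta$ form a closed set. The finite case shows that these sets have the finite intersection property.

It also suffices to achieve an error $K\varepsilon$ in place of $\varepsilon$. So by Lemma 2.2 we may work in the reduced problem. Put $L=\log(1/\varepsilon)$, $\lambda=6L$ and $\Lambda=9\lambda$.

(i) *The rule.* Let $m_j=2^jn_0$ for those $j\ge0$ with $m_j\le N$. There are at most $KL$ such indices. Block $j$ consists of the times $m_j\le n<2m_j$.

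Lemma 3.3 with $m=m_j$ gives windows of level $j$ and a random interval $[a_j,b_j']$. Put $b_j=\min_{i\le j}b_i'$. Let $\Gamma_\theta$ be the event that the inclusions in Lemma 3.3 c) hold at every level. Then
$$P_\theta(\Gamma_\theta^c)\le KL\varepsilon^3.\tag{4.1}$$

Let $\rho$ be the first time $n\ge n_0$ at which $\tau$ stops or $W_n(b_j,S_n)=S_n$, where $j$ is the current block. Write $a,b$ for the values of $a_j,b_j$ at time $\rho$. The rule $\tau^*$ waits until $\rho$ and then follows the $a$-rule. Put $u(\theta)=E_\theta R_\rho(a)$.

If $a\le\theta$, then $\tau^*$ earns at least $R_\rho(a)$ given the history up to $\rho$, by Lemma 2.1 a). If $\rho=\tau$, then $Z_\tau\le R_\rho(a)$. If $\rho<\tau$ and $\theta\le b$, then $\tau$ earns at most
$$R_\rho(\theta)\le R_\rho(b)=Z_\rho\le R_\rho(a).$$
Together with (4.1), this gives
$$V_\tau-K\varepsilon\ \le\ u\ \le\ V_{\tau^*}+K\varepsilon.\tag{4.2}$$
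It remains to approximate $u$ within $K\varepsilon$ by a function of variation at most $KL^3$.

(ii) *Decomposition into blocks.* For block $j$ write $m=m_j$ and $\rho'=\min\{\rho,2m\}$. Put $p=a_j$ if $\rho<2m$, and $p=b_{j+1}$ otherwise. The variable
$$\Delta_j=1\{\rho\ge m\}\big(R_{\rho'}(p)-R_m(b_j)\big)$$
depends only on the first $2m$ offers and the random device. By telescoping,
$$u(\theta)=E_\theta R_{n_0}(b_0)+\sum_jE_\theta\Delta_j.\tag{4.3}$$

(iii) *A weight for each window.* Fix $j$. For a window $I$ of level $j$, with enlarged interval $J=[\alpha,\omega]$, define
$$h(y)=\big(G_\omega(y)-G_\alpha(y)\big)\Big(\min\{N,1/G_\omega(y)\}+\min\{m,1/G_\alpha(y)\}\Big).$$
Let $\mathcal Y=\{y\in[0,1]:mG_\alpha(y)<\Lambda\varepsilon^{-4}\}$ and $r_I=\int_{\mathcal Y}h(y)\,dy$. We claim that
$$h\le6\varepsilon^2\ \text{ outside }\mathcal Y,\qquad\text{and}\qquad\sum_Ir_I\le KL^2.\tag{4.4}$$

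Put $x=mG_\alpha(y)$ and $x'=mG_\omega(y)$. Lemma 3.3 a) gives $\sqrt{x'}\le\sqrt x+\sqrt\Lambda$. Since $N/m\le\varepsilon^{-2}$,
$$h(y)\le(x'-x)\big(\min\{\varepsilon^{-2},1/x'\}+\min\{1,1/x\}\big).$$
Outside $\mathcal Y$ this is at most $2(x'-x)/x\le6\varepsilon^2$. On $\mathcal Y$ we use $x'\le4\max\{x,\Lambda\}$ and distinguish the cases $x<\Lambda$ and $x\ge\Lambda$. In both, $h(y)\le\int_x^{x'}\psi(t)\,dt$, where
$$\psi(t)=5\min\{\varepsilon^{-2},1/t\}\,1\{t\le4\Lambda\varepsilon^{-4}\}+1\{t\le4\Lambda\}.$$
Note that $\int_0^\infty\psi(t)\,dt\le KL$.

Now fix $y$ and $t$. If $x<t<x'$, then $J$ contains the smallest $\theta$ with $mG_\theta(y)>t$. By Lemma 3.3 b), this happens for at most $KL$ windows. Integrating over $t$ and $y$ proves (4.4).

(iv) *Approximation on one window.* We construct a function $g_I$ with
$$\|g_I\|_I\le Kr_I\qquad\text{and}\qquad|E_\theta\Delta_j-g_I(\theta)|\le KL\varepsilon^2\quad(\theta\in I).\tag{4.5}$$
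Write $\Delta_j=\Delta'+\Delta''$, where
$$\Delta'=1\{\rho\ge m\}\big(R_{\rho'}(p)-R_{\rho'}(\omega)+R_m(\omega)-R_m(b_j)\big),$$
$$\Delta''=1\{\rho\ge m\}\big(R_{\rho'}(\omega)-R_m(\omega)\big).$$

On $\Gamma_\theta$ both $p$ and $b_j$ lie in $J$, and the two differences in $\Delta'$ have opposite signs. Lemma 2.1 b) and (4.4) then give $|\Delta'|\le r_I+6\varepsilon^2$. Let $F$ be $\Delta'$ truncated at $\pm r_I$. Then $|E_\theta(\Delta'-F)|\le KL\varepsilon^2$. Moreover, $\|\theta\mapsto E_\theta F\|_I\le3r_I$ by Lemma 3.2.

In $\Delta''$ we replace the event $\{\rho\ge m\}$ by $C=\{\rho\ge m,\ b_j\le\omega\}$, which is determined at time $m$. By (4.1), this changes the expectation by at most $KL\varepsilon^2$. On $C$ and for $m\le n<\rho'$ we have $W_n(\omega,S_n)\ge W_n(b_j,S_n)>S_n$. Hence the conditional mean of $R_{n+1}(\omega)-R_n(\omega)$ under $P_\theta$ equals
$$-\beta^{n+1}\int_0^1w_n(y)\big(G_\omega(y)-G_\theta(y)\big)\,dy,$$
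where $w_n(y)\in[0,1]$ is the right derivative of $y\mapsto W_{n+1}(\omega,T(S_n,y))$. Therefore
$$E_\theta1_C\Delta''=-\int_0^1\big(G_\omega(y)-G_\theta(y)\big)E_\theta U_y\,dy,\qquad U_y=1_C\sum_{m\le n<\rho'}\beta^{n+1}w_n(y).$$

If the $n$th term of $U_y$ is positive and $Y_{n+1}>y$, then there is no later positive term. With recall, this holds because the state stays above $y$. Without recall, $w_n(y)>0$ means that the $\omega$-rule accepts the value $y$ at time $n+1$. Then the $b_j$-rule accepts $Y_{n+1}$, and so $\rho'=n+1$.

Under $P_\theta$, and also under the law $\bar Q$ that Lemma 3.2 attaches to $I$, each value exceeds $y$ with probability at least $G_\alpha(y)$. So $U_y$ is at most $m$, and it is stochastically smaller than a geometric variable with mean $1/G_\alpha(y)$. Lemma 3.2 now gives
$$\|\theta\mapsto E_\theta U_y\|_I\le K\min\{m,1/G_\alpha(y)\}.$$
By monotonicity, $\|\theta\mapsto G_\omega(y)-G_\theta(y)\|_I\le2(G_\omega(y)-G_\alpha(y))$. The product of these two functions thus has norm at most $Kh(y)$. In view of (4.4), the function
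$$g_I(\theta)=E_\theta F-\int_{\mathcal Y}\big(G_\omega(y)-G_\theta(y)\big)E_\theta U_y\,dy$$
satisfies (4.5).

(v) *Summation.* For fixed $j$, the $g_I$ together define a function on $\Theta$ of variation at most $2\sum_I\|g_I\|_I\le KL^2$.

For the first term of (4.3), let $\omega$ belong to the level 0 window of $\theta$, and write
$$E_\theta R_{n_0}(b_0)=E_\theta R_{n_0}(\omega)+E_\theta\big(R_{n_0}(b_0)-R_{n_0}(\omega)\big).$$
The first summand is increasing in $\theta$ and has variation at most 1. The second is treated exactly like $\Delta'$.

Summing over the at most $KL$ blocks, we approximate $u$ within $KL^2\varepsilon^2\le K\varepsilon$ by a function of variation at most $KL^3$. By (4.2), subtracting a suitable multiple of $\varepsilon$ from it gives $g$. □

**Theorem 4.2** *Let $\mu$ be any prior and $0<\varepsilon\le1/2$. There is a rule $\tau^*$ such that every prior $\mu'$ with $d_K(\mu,\mu')\le\varepsilon$ satisfies*

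*a) $|V(\mu)-V(\mu')|\le K\varepsilon\log^3(1/\varepsilon)$,*

*b) $V(\mu')-V_{\tau^*}(\mu')\le K\varepsilon\log^3(1/\varepsilon)$.*

**Proof.** Apply Theorem 4.1 to a Bayes rule for $\mu$. By (3.1),
$$V(\mu')\ \ge\ V_{\tau^*}(\mu')\ \ge\ \int g\,d\mu'\ \ge\ V(\mu)-K\varepsilon\log^3(1/\varepsilon).$$
Exchanging the priors gives a). Combining a) with this display gives b). □

**Remarks.** 1. If $\Theta$ is an interval, the uniform law on the quantiles of a prior at the levels $(2i-1)/(2k)$, $i=1,\dots,k$, is within Kolmogorov distance $1/(2k)$ of it. This proves the statement on quantiles in the introduction.

2. For unbounded $f\ge0$, replacing $f$ by $\min\{f,r\}$ changes $V(\mu)$ by at most $N\int E_\theta(Y_1-r)^+\mu(d\theta)$. Theorem 4.2 applies to the truncated problem with an additional factor $r$. For gamma offers with $f(z)=z^+$, fixed shape and bounded scale, $r$ of order $\log(N/\varepsilon)$ suffices. In that case the horizon enters only through a logarithm, for arbitrary priors.

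### B. An unknown prior and an unknown family.

A **record** is a sequence of $N$ offers, generated with its own unobserved parameter drawn from $\mu$. A **procedure** maps independent records to a rule $\hat\tau$. It may depend on $N,c,\beta,f$ and $T$, but not on $\Theta,\nu,q$ or $\mu$. Its **regret** is $V(\mu)-E\,V_{\hat\tau}(\mu)$.

We use two standard facts (Vapnik and Chervonenkis 1971; Devroye and Lugosi 2001).

* Suppose a countable class of functions takes values in an interval of length $\ell$ and produces at most $S$ different vectors on any $M$ points. Then the expected supremum of the deviations of the sample means from the true means is at most $K\ell\sqrt{\log(2S)/M}$.
* Half-spaces in $\mathbb R^D$ pick out at most $(eM/(D+1))^{D+1}$ subsets of $M\ge D+1$ points.

**Theorem 4.3** *For every $0<\varepsilon\le1/2$ there is a procedure that uses at most $\varepsilon^{-K}\log(2N)$ records and has regret at most $\varepsilon$ for every $\mathrm{TP}_2$ family and every prior.*

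**Proof.** It suffices to achieve regret $K\varepsilon$ in the reduced problem, with $1/\varepsilon$ an integer. Call a quantity *polynomial* if it is at most $\varepsilon^{-K}$. Put
$$M=\varepsilon^{-2},\quad\eta=\varepsilon^4,\quad\lambda=\log(1/\eta),\quad\Lambda=8\lambda\varepsilon^{-2},\quad k=\lceil\Lambda\eta^{-2}\rceil .$$
Choose $\delta$, with $1/\delta$ a polynomial integer, so that the bound on $E\,\Xi$ in Lemma 3.4 is at most $\eta^3/N$.

(i) *The procedure.* We use three groups of records, of sizes $M$, $M_2$ and $M_3$.

Take the $\delta$-cuts of each record in the first group, and the cuts $\{f\ge i\varepsilon\}$ for $i=1,\dots,1/\varepsilon$. Add $k'=3Mk^2\delta^{-3}$ arbitrary *free cuts*. The *label* of an offer is the number of cuts containing it. We bound the number of possible labels by an integer $D\ge\eta^{-1}\log(2eN)$ that is a polynomial multiple of $\log(2N)$. Put $M_2=4D/\eta$. We need three kinds of components.

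* A *test* is the event that the vector of label counts of $X_1,\dots,X_{n_0}$ lies in a given half-space.
* A *plain rule* is the optimal rule for a known law of $Y_1$ that is carried by the multiples of $\varepsilon$ and whose probabilities are multiples of $\varepsilon/N$.
* A *local rule* is obtained as follows. Choose a nonempty subset of the second group, and let $\hat p$ be its vector of label frequencies. Put $r=\Lambda^{1/2}+\eta^{-1/2}$, and fix an $\eta/\sqrt N$-net of the Hellinger ball of radius $r/\sqrt N$ about $\hat p$. By a volume argument, $(1+2r/\eta)^D$ points suffice. Choose $k$ net points, prior weights that are multiples of $\eta/k$, and for each label a value in $\{0,\varepsilon,\dots,1\}$. The local rule is the Bayes rule of this finite model, found by backward induction.

A rule of the class $\Pi$ is specified by the free cuts, tests $A_i^-,A_i^+$ and a local rule for each $i\le M$, and a plain rule for each $i\le M+1$. At time $n_0$ it finds the least $i$ for which $A_i^+$ fails, with $i=M+1$ if there is none. If $i\le M$ and $A_i^-$ holds, it continues with local rule $i$. Otherwise it continues with plain rule $i$.

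The procedure returns a member of $\Pi$ with the largest average reward on the third group. Restricting the free cuts to rational endpoints changes no supremum below, so $\Pi$ may be regarded as countable.

(ii) *The size of $\Pi$.* Let $M_3\ge M_2$. The rewards on the third group depend on the free cuts only through their positions among the offers of the second and third groups. This leaves at most $(2M_3N+1)^{k'}$ possibilities.

For each of them, the tests have at most $(eM_3/(D+1))^{2M(D+1)}$ patterns of outcomes. The logarithm of the number of choices of plain and local rules is at most a polynomial multiple of $D$. So the logarithm of the number of reward vectors is at most a polynomial multiple of $D\log(2M_3/D)$.

Hence a polynomial ratio $M_3/D$ makes the expected uniform deviation at most $\varepsilon$. The total number of records is then as claimed, and it remains to prove
$$E\sup_{\pi\in\Pi}V_\pi(\mu)\ \ge\ V(\mu)-K\varepsilon.\tag{4.6}$$

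(iii) *Choice of the free cuts.* Both sides of (4.6) are continuous in the law of a record with respect to total variation. As $L^1(\nu)$ is separable, we may assume that $\Theta$ is finite. We then interpolate linearly between consecutive densities. This preserves total positivity, makes $\Theta$ a compact interval and makes $e^{-B}$ continuous.

Let $t_1\le\dots\le t_M$ be the parameters of the first group, and let $t_0$ and $t_{M+1}$ be the endpoints of $\Theta$. For $1\le i\le M$ put
$$J_i=[t_i^-,t_i^+]=\{\theta:\ n_0B(\theta,t_i)\le\lambda\}.$$
Any two points of $J_i$ satisfy $H^2\le\Lambda/N$. By Lemma 3.1 a), $J_i$ contains a grid of at most $k$ points, including $t_i$ and $t_i^\pm$, such that every point of $J_i$ has $B$-distance at most $\eta^2/N$ from a grid point.

Apply Lemma 3.4 to this grid and to the record with parameter $t_i$. Use the resulting non-random cuts as free cuts. By Markov's inequality, except with probability $M\eta$, we have
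$$H^2(Q_\theta,\tilde Q_\theta)\le\eta^2/N\quad\text{at all grid points of all }J_i.\tag{4.7}$$
Assume (4.7) from now on.

(iv) *Choice of the tests.* If $t_i^+=\max\Theta$, take $A_i^+=\emptyset$. Otherwise $n_0B(t_i,t_i^+)=\lambda$, so some test separates $t_i$ from $t_i^+$ with errors at most $\eta$. By (4.7), its errors for the two laws $\tilde Q$ sum to at most $4\eta$. The labels are sufficient for these laws. So the likelihood ratio test based on the labels also has errors at most $4\eta$.

The log-likelihood ratio of the labels is increasing. Extend it monotonically to all labels and replace infinite values by large finite ones. The resulting event $A_i^+$ is a test in our sense and is increasing in the offers. Therefore
$$P_\theta(A_i^+)\le4\eta\ \text{ for }\theta\le t_i,\qquad P_\theta(A_i^+)\ge1-4\eta\ \text{ for }\theta>t_i^+.$$
In the same way, choose $A_i^-$ to separate $\theta<t_i^-$ from $\theta\ge t_i$.

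Now let $\theta$ be the parameter of a new search. Except with probability $8M\eta$, the following holds:

* local rule $i$ is used only if $\theta\in J_i$;
* plain rule $i$ is used only if $t_1,\dots,t_{i-1}<\theta<t_i,\dots,t_M$.

We compare both cases with an optimal rule $\tau\ge n_0$.

(v) *Choice of the plain rules.* Take the law of $Y_1$ under $t_{i-1}$. Round the values down to multiples of $\varepsilon$ and the tail probabilities down to multiples of $\varepsilon/N$. Let plain rule $i$ be the optimal rule for this law. For $t_{i-1}\le\theta\le t_i$, Lemma 2.1 shows that it earns at least $R_{n_0}(t_{i-1})-2\varepsilon$, whereas $\tau$ earns at most $R_{n_0}(t_i)$.

Let $w:\Theta\to[0,1]$ be increasing. The new parameter and the $M$ parameters of the first group are exchangeable. For each of them that is not tied with another, take the increment of $w$ between its two neighbours, using $t_0$ and $t_{M+1}$ at the ends. These increments sum to at most 2. So the one belonging to the new parameter has mean at most $2/(M+1)$.

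Apply this to $w=W_{n_0}(\cdot,s)$ for $s=0,\varepsilon,\dots,1$, and use the Lipschitz property in $s$. The expected loss from the plain rules is then at most
$$4\varepsilon+2(1+1/\varepsilon)/(M+1)\le K\varepsilon .$$

(vi) *Choice of the local rules.* If $\mu(J_i)<\eta$, any local rule will do, at a loss of at most $2\eta/\varepsilon$. Otherwise choose those records of the second group whose parameters lie in $J_i$. By Chebyshev's inequality there are at least $D$ of them, except with probability $\eta$.

The labels were fixed independently of the second group. Given the parameters of that group, the mean $p$ of $\hat p$ is a mixture of label laws from $J_i$, and
$$E\,H^2(\hat p,p)\le\sum_{l:\,p_l>0}\frac{E(\hat p_l-p_l)^2}{p_l}\le\frac1N .$$
So, except with a further probability $\eta$, the ball about $\hat p$ contains the label laws of all $\theta\in J_i$.

Consider the joint law of the labels and offers of a new search, given $\theta\in J_i$. Move $\theta$ to the grid, replace $Q_\theta$ by $\tilde Q_\theta$, move the label laws to the net, and round the prior weights. Each step changes this law by at most $K\eta$ in total variation.

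Under the resulting law, the labels follow one of our finite models. The offers are drawn from the labels by a kernel that does not involve the parameter. Give each label the value of $f$ on its cell, rounded down to a multiple of $\varepsilon$. In this model $\tau$ is a randomized rule based on the labels. It therefore does no better than the local rule on any event determined by the first $n_0$ labels, in particular on the event $C_i$ that local rule $i$ is used.

Returning to the true law, the loss on $C_i\cap\{\theta\in J_i\}$ is at most $K\eta/\varepsilon+2\varepsilon P(C_i)$. The sum over $i$ is at most $K\varepsilon$.

All exceptional events together have probability at most $KM\eta=K\varepsilon^2$, and the loss on them is at most $2/\varepsilon$. This proves (4.6). □

## 5 Lower Bounds and Counterexamples.

All examples have the following form. We take $\beta=1$, and an offer is either *good*, with value 1, or has value 0. Good offers have probability $2c$ under a *high* parameter and probability 0 under a *low* one. Only rules that stop at the first good offer, if not earlier, need be considered. For them Wald's identity gives, with or without recall,
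$$V_\tau(\theta)=c\,E_\theta\tau\quad(\theta\text{ high}),\qquad V_\tau(\theta)=-c\,E_\theta\tau\quad(\theta\text{ low}).\tag{5.1}$$

**Example 5.1.** (A logarithm is needed in Theorem 4.2.) Let $c=1/4$, with offers in $\{0,1\}$ and one parameter of each kind. Let $\mu$ be concentrated on the high parameter, and let $\mu'$ give mass $\varepsilon$ to the low one. Then $V(\mu)=\frac12-2^{-N-1}$. Under $\mu'$, giving up after $n$ zeros earns at most $\frac12-2^{-n-1}-\varepsilon n/4$. For small $\varepsilon$ and $2^{-N}\le\varepsilon$ it follows that
$$V(\mu)-V(\mu')\ge\tfrac18\,\varepsilon\log(1/\varepsilon).$$
Under $\mu'$, the Bayes rule for $\mu$ earns at most $\frac12-\varepsilon N/4$. So it cannot replace $\tau^*$ in Theorem 4.2 b). □

**Example 5.2.** (Stochastic monotonicity is not enough.) Let $N=2$, $c=1/4$ and $\Theta=\{1,\dots,4k\}$, where $\theta>2k$ is high. The good offer is the point 10. Any other offer has the form $(\theta+i+u)/k^2$, with $i$ uniform on $\{0,\dots,k^2-1\}$. For an *unmarked* parameter, $u$ is uniform on $(0,1)$. For a *marked* parameter, $u$ is a fixed number $u_\theta\in(0,1)$. In all cases $Q_\theta$ is stochastically increasing in $\theta$.

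Give the even parameters distinct marks, and leave the odd ones unmarked. Under the uniform prior on the even parameters, an offer of value 0 reveals $\theta$, and (5.1) gives $V=1/16$. For the odd parameters, the laws of such an offer are within $4/k$ of each other in total variation. So under the uniform prior on them, $V\le1/(2k)$. The Kolmogorov distance between these two priors is $1/(2k)$. Hence there is no uniform modulus of continuity.

Next mark all parameters with independent uniform marks, and use the uniform prior on $\Theta$. Then $V=1/16$ almost surely. For a parameter that did not occur in any of $M$ records, averaging over its mark gives the first offer its unmarked law. So every procedure earns at most $K(M+1)/k$ on average. Since $k$ is arbitrary, no finite number of records suffices. □

Finally we show that the factor $\log N$ in Theorem 4.3 is necessary. The proof uses the second moment method for mixtures (see Ingster and Suslina 2003).

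**Theorem 5.1** *There is a constant $c_0>0$ such that the following holds for all large $N$. Let $\beta=1$, $c=1/(2N)$ and $f=1_{[1,\infty)}$, with or without recall. Every procedure with $M\le c_0\log N$ records has regret greater than $1/20$ for some $\mathrm{TP}_2$ family with two equally likely parameter values. This remains true if the parameters of the records are disclosed.*

**Proof.** (i) *The families.* Fix a large integer $b$, and put $d=\lfloor\log N/(4\log b)\rfloor$. There are $d+1$ offers of value 0, numbered in increasing order. Under the low parameter their law is $\pi$, where $\pi_j=b^{2j}/N$ for $j\le d$. Under the high parameter their conditional law is $\pi^a$, where $a\in\{1,b\}^d$ and
$$\pi^a_j=\pi_j(1-\delta_j),\qquad\delta_j=\frac{a_j}{b^{\,j+1/4}\sqrt d}\qquad(j\le d).$$
In both laws the remaining mass lies on offer $d+1$. Since $\delta_j$ is decreasing in $j$, the family is $\mathrm{TP}_2$.

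We have $\sum_{j\le d}\pi_j\le2/\sqrt N$. Bounding the term $j=d+1$ by the Cauchy–Schwarz inequality, we get
$$N\Big(\sum_{j=1}^{d+1}\frac{\pi^a_j\pi^{a'}_j}{\pi_j}-1\Big)=\frac{\langle a,a'\rangle}{d\sqrt b}+o(1)\tag{5.2}$$
as $N\to\infty$, uniformly in $a$ and $a'$. Let the $a_j$ be independent, with $P(a_j=b)=1/b$. Then $Ea_j\le2$ and $Ea_j^2\ge b$.

(ii) *The Bayes value.* With probability tending to 1 we have $|a|^2\ge bd/2$, and then
$$B(\pi,\pi^a)\ge\tfrac18\sum_{j\le d}\pi_j\delta_j^2\ge\frac{\sqrt b}{16N}.$$
If no good offer has appeared by time $\lceil N/4\rceil$, perform the test of Lemma 3.1 b) and stop if it indicates the low parameter. Otherwise continue until the first good offer or time $N$. By (5.1), this rule earns at least
$$\tfrac14\big(\tfrac34-e^{-1}-2e^{-\sqrt b/64}-1/N\big).$$
Since $V\ge0$ for every $a$, the mean Bayes value is at least $0.08$ for large $b$ and $N$.

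(iii) *The reward of a procedure.* Let $\bar P$ be the posterior mean of $(\pi^a)^N$, given the records and their parameters. Inserting good offers can only shorten the search. So by (5.1), the posterior mean reward of any rule is at most
$$\tfrac14\,d_{TV}(\bar P,\pi^N)\le\tfrac18\,\chi^2(\bar P,\pi^N)^{1/2}.$$
Let $a$ and $a'$ be conditionally independent draws from the posterior. By (5.2),
$$1+E\chi^2(\bar P,\pi^N)\le E\exp\frac{\langle a,a'\rangle}{d\sqrt b}+o(1).$$

The records can be simulated from $MN$ draws from $\pi^a$, and relative entropy is bounded by the $\chi^2$-distance. So by (5.2), the mutual information of $a$ and $a'$ is at most $\mathcal I=M(b^{3/2}+1)$ for large $N$.

If $a$ and $a'$ were independent, Hoeffding's inequality would give $P(\langle a,a'\rangle>5d)\le e^{-2d/b^4}$. By the data processing inequality, the actual probability is at most $(\mathcal I+1)b^4/(2d)$. Therefore
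$$E\chi^2(\bar P,\pi^N)\le e^{5/\sqrt b}-1+e^{b^{3/2}}\,\frac{(\mathcal I+1)b^4}{2d}+o(1).$$
Choose first $b$ large and then $c_0$ small. For large $N$ the right side is then at most $0.04$, so the procedure earns at most $0.025$ on average. Its regret is therefore at least $0.055$ for some $a$. □

For each fixed $\varepsilon\le1/20$, Theorems 4.3 and 5.1 show that the number of records needed for regret $\varepsilon$, in the worst case over the models of Section 2, is of exact order $\log N$.
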